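# Volumes of Large Metric Balls in Grassmann Manifolds of Arbitrary Dimensions, up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Liu and Rider gave a volume formula for chordal balls of radius at most one in the Grassmann manifold of $p$-planes in $\mathbb R^n$ or $\mathbb C^n$. We determine the volume for every radius $\delta\ge1/n$, up to a factor $n^{C}$ with an absolute constant $C$. The formula is explicit and uniform in the dimensions, and the center of the ball may have a different dimension from its elements. For equal dimensions and $n\to\infty$, we also obtain the volume with relative error $o(1)$ when $\delta^2\le(1-\epsilon)\delta_*^2$. Here $\epsilon>0$ is fixed and $\delta_*^2=p(n-p)/(\sqrt p+\sqrt{n-p})^2$. In the complex case, the small-ball power law holds throughout this range and fails when $\delta^2\ge(1+\epsilon)\delta_*^2$. As a consequence, the rate needed to quantize a uniform source at any distortion of at least $1/n$ is found to within $O(\log n)$ bits.

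## I. Introduction

Let $\mathcal G_{n,p}(\mathbb L)$ denote the *Grassmann manifold* of $p$-dimensional subspaces of $\mathbb L^n$. Put $\beta=1$ for $\mathbb L=\mathbb R$ and $\beta=2$ for $\mathbb L=\mathbb C$. Finite subsets of this manifold serve as constellations and as feedback codebooks in multiple-input multiple-output (MIMO) systems. Their size, minimum distance and distortion are related through the volume of a metric ball.

Two planes $P\in\mathcal G_{n,p}(\mathbb L)$ and $Q\in\mathcal G_{n,q}(\mathbb L)$ with $p\le q$ have principal angles $\theta_1,\dots,\theta_p$. Their *chordal distance* is given by $d_c^2(P,Q)=\sum_i\sin^2\theta_i$. We write $B(\delta)=\{Q:d_c(P,Q)\le\delta\}$, and $\mu$ denotes the invariant probability measure. The volume $\mu(B(\delta))$ is unchanged by exchanging $p$ and $q$ or by taking orthogonal complements [2]. We therefore assume
$$1\le p\le q,\qquad p+q\le n,$$
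and put $m=n-p$.

For $q=p$, Dai, Liu and Rider [1] obtained the power law
$$\mu(B(\delta))\approx c_{n,p,\beta}\,\delta^{\beta pm}.\tag{1}$$
It is exact for $\delta\le1$ over $\mathbb C$, and asymptotic as $\delta\to0$ over $\mathbb R$. Their journal paper [2] treats $q\ne p$, still for $\delta\le1$, and gives
$$c_{n,p,\beta}=\frac1{\Gamma(\beta pm/2+1)}\prod_{i=1}^p\frac{\Gamma(\beta(n-i+1)/2)}{\Gamma(\beta(p-i+1)/2)}.$$
The mean squared distance between two $p$-planes is $pm/n\ge p/2$. For large $p$, the restriction $\delta\le1$ thus excludes most radii of interest.

Larger radii have been studied in three ways.

- *Exact representations.* These include an inverse transform of a determinant [3] or a Pfaffian [4], and differential recurrences [5]. Their size grows with $p$.
- *Gaussian approximation.* The approximation in [3] is justified by a central limit theorem, which does not control the relative error of a small volume.
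- *Leading exponents.* Barg and Nogin [6] found the exponent for fixed $p$. Dai, Rider and Liu [7] found $\ln\mu(B(\delta))$ with error $o(n^2)$ when $p,q,\delta^2$ are proportional to $n$. For $n=2p=2q$, Vivo, Majumdar and Bohigas [8] computed the equivalent rate function and located its phase transitions.

Finer expansions of the related partition functions are available for regular potentials, away from phase transitions, as $p\to\infty$ [9].

This paper determines $\ln\mu(B(\delta))$ with error $O(\ln n)$, over both fields, for all $n,p,q$ and all $\delta\ge1/n$. No limit is taken, and the phase transition is included. For $q=p$ and $n\to\infty$, we also extend (1) with relative error $o(1)$ up to any fixed fraction of an explicit critical radius. Over $\mathbb R$ this requires a correction factor. Packing, distortion and feedback bounds follow. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change between occurrences.

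## II. Metric Balls in the Grassmann Manifold

Put $a=n-p-q$ and $b=q-p$. For a uniform $Q$, the variables $x_i=\sin^2\theta_i$ have density on $[0,1]^p$ proportional to
$$f_{a,b}(x)=\prod_{i<j}|x_i-x_j|^\beta\prod_i x_i^{\frac\beta2(a+1)-1}(1-x_i)^{\frac\beta2(b+1)-1};\tag{2}$$
see [2]. The volume is the probability that $T=\sum_i x_i$ is at most $\delta^2$.

For each $s>0$, the system
$$U-V=s,\quad UX=a,\quad VY=b,\quad U+V+s(X^2-Y^2)=2n\tag{3}$$
has exactly one nonnegative solution with $X\le1$ (Lemma 1 below). Define
$$J=U+V-n,\qquad R=UV+s(UY^2-VX^2),$$
$$\rho(s)=\frac14\Big[n-2b-aX+bY+\frac{(U-n)(V-n)}s\Big]+\Big(\frac2\beta-1\Big)\frac{J-\sqrt R}{2s},$$
and
$$\mathcal E(\delta)=\frac\beta2\,\sup_{s\ge0}\Big\{\int_0^s\rho(u)\,du-s\delta^2\Big\}.\tag{4}$$

**Theorem 1.** *Let $\mathbb L$ be $\mathbb R$ or $\mathbb C$, and let $1\le p\le q$, $p+q\le n$ and $\delta\ge1/n$. Then*
$$n^{-C}e^{-\mathcal E(\delta)}\le\mu(B(\delta))\le n^{C}e^{-\mathcal E(\delta)}.\tag{5}$$
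*The supremum in (4) is attained at some $s=O(n^5)$.*

For $\delta<1/n$, the bounds in [2, Corollary 2] already give the volume within a constant factor. Together, the two results cover every radius.

The proof is in Appendix A. We tilt (2) by $e^{-\beta sT/2}$ and follow the zeros of the averaged characteristic polynomial as $s$ grows. They obey a deterministic flow, and a maximum principle traps their velocities between two rational functions. This determines the Laplace transform of $T$, which is then inverted by log-concavity.

Several ingredients are known. System (3) is a form of the endpoint equations for the equilibrium measure, the tool used in [7], [8]. The last term of $\rho$ corresponds to the usual first correction for $\beta\ne2$ [9]. The linear equation for the averaged polynomial is a form of the system of Davis and of Forrester and Kumar [5]. The rational comparison functions are suggested by the Painlevé structure at $\beta=2$ [10] and by the pole ansatz of [11]. Our contribution is the estimate that is uniform in all parameters.

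The second theorem removes the polynomial factor on a smaller range. Let
$$\delta_*^2=\frac{pm}{(\sqrt p+\sqrt m)^2}.$$
This is at least $p/4$, and at least half the mean squared distance between two $p$-planes. Write $(x)_k=x(x+1)\cdots(x+k-1)$.

**Theorem 2.** *Let $q=p$ and fix $\epsilon\in(0,1)$. As $n\to\infty$, uniformly in $1\le p\le n/2$ and $0<\delta^2\le(1-\epsilon)\delta_*^2$,*
$$\frac{\mu(B(\delta))}{c_{n,p,\beta}\,\delta^{\beta pm}}=\begin{cases}1+o(1),&\mathbb L=\mathbb C,\\[1ex] (1+o(1))\displaystyle\sum_{0\le k\le\sqrt{pm}/2}\frac{(p/2)_k\,(m/2)_k}{(pm/2+1)_k\,k!}\,\delta^{2k},&\mathbb L=\mathbb R.\end{cases}\tag{6}$$
*If $\mathbb L=\mathbb C$ and $\delta^2\ge(1+\epsilon)\delta_*^2$, the left side tends to zero uniformly.*

The proof is in Appendix B. For $\delta<1$, the untruncated series gives the real volume exactly [5, Corollary 3.3]. That series diverges for $\delta>1$.

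**Example 1.** Let $\mathbb L=\mathbb C$ and $q=p$, and put $s_*=(\sqrt p+\sqrt m)^2$. For $s\ge s_*$, system (3) gives $V=0$ and $\rho=pm/s$. For $s\le s_*$, it gives $Y=0$ and
$$s=\frac{2U^2(U-n)}{U^2-a^2},\qquad\rho=\frac18\Big(3n-U-\frac{3a^2}U+\frac{na^2}{U^2}\Big),\qquad n\le U\le s_*.$$
For $\delta_*^2\le\delta^2\le pm/n$, choose $U$ so that $\rho=\delta^2$. Integrating $d\mathcal E=-s\,d\rho$ yields
$$\mathcal E(\delta)=\frac{(U-n)^2}8+\frac{n^2}2\ln\frac Un-p^2\ln\frac{U-a}{2p}-m^2\ln\frac{U+a}{2m}.$$
For $\delta\le\delta_*$ we have $\mathcal E(\delta)=\mathcal E(\delta_*)+2pm\ln(\delta_*/\delta)$. When $n=2p$, this recovers the rate function of [8].

When $p=1$ and $\delta\le\delta_*$, comparison with the exact volume $\delta^{2m}$ gives $\ln\mu(B(\delta))+\mathcal E(\delta)=-\frac12\ln n+O(1)$. So the polynomial factors in (5) cannot both be replaced by constants.

**Example 2.** Let $\mathbb L=\mathbb R$ and $n=2p=2q$. For $s\le4p$,
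$$\rho(s)=\frac p2-\frac s{16}+\frac ps\Big(1-\sqrt{1-\frac{s^2}{16p^2}}\Big).$$
When $s$ is proportional to $p$, the last term contributes a quantity of order $n$ to the exponent. An estimate with error $o(n^2)$ does not detect it.

## III. Quantization Bounds

We first apply Theorem 1 to sphere packings.

**Corollary 1.** *Let $q=p$ and $\delta\ge2/n$. The largest size $K$ of a code in $\mathcal G_{n,p}(\mathbb L)$ with minimum distance at least $\delta$ satisfies*
$$n^{-C}e^{\mathcal E(\delta)}\le K\le n^Ce^{\mathcal E(\delta/2)}.$$

*Proof.* The Gilbert–Varshamov and Hamming bounds state that $1/\mu(B(\delta))\le K\le1/\mu(B(\delta/2))$. Apply (5). ∎

Next, let $Q$ be uniform on $\mathcal G_{n,q}(\mathbb L)$. The distortion of a code $\mathcal C\subset\mathcal G_{n,p}(\mathbb L)$ is $\mathrm E\min_{P\in\mathcal C}d_c^2(P,Q)$. Let $K^*(D)$ be the least size of a code with distortion at most $D$.

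**Theorem 3.** *For $1/n\le D\le p$,*
$$\ln K^*(D)=\mathcal E(\sqrt D)+O(\ln n).$$

*Proof.* We use the covering and random coding arguments of [1]. Let $\tau=n^{-5}$ and $\mu_\pm=\mu(B(\sqrt{D\pm\tau}))$. By the last assertion of Theorem 1, $r\mapsto\mathcal E(\sqrt r)$ is Lipschitz on $r\ge n^{-2}$ with constant $O(n^5)$. Hence $-\ln\mu_\pm=\mathcal E(\sqrt D)+O(\ln n)$.

By the union bound, a code of size $K$ has distortion at least $(D+\tau)(1-K\mu_+)$. Thus $K^*(D)\mu_+\ge\tau/(p+\tau)$.

A code of $K$ independent uniform planes has mean distortion at most $D-\tau+pe^{-K\mu_-}$. Thus $K^*(D)\le\lceil\mu_-^{-1}\ln(p/\tau)\rceil$. ∎

## IV. Application to MIMO Systems with Finite Rate Feedback

Consider the Rayleigh fading system of [1], with $n$ transmit antennas and $p\le n/2$ active beams. The receiver quantizes a uniformly distributed plane in $\mathcal G_{n,p}(\mathbb C)$. In the approximation to the information rate used there, a codebook of distortion $D$ multiplies the power per beam by the efficiency $1-D/p$.

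By Theorem 3, the least number of feedback bits that attains an efficiency $\eta_0\in[0,1-1/(pn)]$ is
$$R_{\rm fb}=\frac{\mathcal E\big(\sqrt{p(1-\eta_0)}\big)}{\ln2}+O(\ln n).$$
For $n=2p$, Example 1 gives
$$R_{\rm fb}\ln2=O(\ln p)+\begin{cases}8p^2(\eta_0-\frac12)^2,&\frac12\le\eta_0\le\frac34,\\ p^2\big[\frac12-\ln(4-4\eta_0)\big],&\frac34\le\eta_0\le1-\frac1{2p^2}.\end{cases}$$
The range $\delta\le1$ of [1] corresponds only to $\eta_0\ge1-1/p$.

## V. Conclusion

For all dimensions and all radii of at least $1/n$, the volume of a chordal ball is given by (4) and (5) up to a polynomial factor. For planes of equal dimension, (6) has vanishing relative error up to any fixed fraction of $\delta_*$, and this threshold is sharp over $\mathbb C$. We have not optimized $C$, and we have not obtained relative error $o(1)$ beyond $\delta_*$.

## Appendix A. Proof of Theorem 1

Put $\gamma=2/\beta\in\{1,2\}$ and $\kappa=\gamma-1$. A dot denotes $s\,d/ds$. A prime on a function of $z$ denotes $\partial/\partial z$. We allow real parameters $a\ge0$ and $b\ge-1/2$, always with $n=2p+a+b$. Define
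$$Z_{a,b}(s)=\int e^{-sT/\gamma}f_{a,b}\,dx,\qquad\Phi(s)=-\gamma\ln\frac{Z_{a,b}(s)}{Z_{a,b}(0)}.$$
Let $\mathrm E_s$ denote expectation under the density proportional to $e^{-sT/\gamma}f_{a,b}$. Then $d\Phi/ds=\mathrm E_sT$. For $b\ge0$, put $\Phi_0(s)=\int_0^s\rho$. The main task is to compare $\Phi$ with $\Phi_0$.

Set $h=z(z-1)$, $v=sh-a(z-1)-bz$, and
$$\begin{aligned}\Psi(z)&=\frac{v^2}{4h}+p(n-p)-sp(z-1)\\&=\frac14\Big[s^2h-\frac{a^2}z+\frac{b^2}{z-1}-2sn(z-1)-2sb+n^2\Big].\end{aligned}$$

### A. The algebraic system

**Lemma 1.** *Let $b\ge0$.*

1. *System (3) has a unique nonnegative solution with $X\le1$, and it is continuous in $(s,b)$. Moreover, $R\ge0$ and $\rho=O(n+s)$.*
2. *If $b>0$, then $z_0=U/s$ is the only critical point of $\Psi$ with $z>1$ and $sz\ge a$. It satisfies*
$$R=2h(z_0)\Psi''(z_0),\qquad s\rho=\Psi(z_0)+\kappa(J-\sqrt R)/2.$$
3. *For fixed $p,a$, and $b=O(1)$, the second difference of $\Phi_0(s)$ at $b,b+1,b+2$ is $O(\ln(n+s))$.*

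*Proof.* The function
$$\frac4s\Psi'\Big(\frac Us\Big)=2U-s+\frac{sa^2}{U^2}-\frac{sb^2}{(U-s)^2}-2n$$
increases strictly to infinity on $U>\max(s,a)$. If its limit at the left endpoint is negative, its unique zero gives the solution of (3). That limit can be nonnegative only if $b=0$ and $a\le s$. In that case the solution has $V=0$, and $sY^2$ equals the limit. This proves existence and uniqueness, and part 2 follows by substitution.

System (3) implies
$$4p=(1-X-Y)\big(U+V-s(X-Y)\big).$$
The second factor is nonnegative, so $X+Y<1$. Hence $\omega=1-X^2+Y^2$ lies in $[2Y,2]$. Also
$$U=n+\frac{s\omega}2,\qquad J=V+\frac{s\omega}2,\qquad R=V^2+sV\omega+s^2Y^2.$$
It follows that
$$V+sY\le\sqrt R\le J\le V+s,\qquad b\le V\le n,\qquad|U-n|,\,|V-n|\le s.$$
These bounds give $\rho=O(n+s)$. Continuity follows from local boundedness and uniqueness.

For part 3, let $b>0$. Write $\partial$ for the derivative in $b$ at fixed $s,p,a$, so that $\partial n=1$. Put $\Delta=1-sX^2/U+sY^2/V>0$ and $\varepsilon_0=J/(V\Delta)$. Implicit differentiation gives
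$$\dot z_0=-\varepsilon_0(z_0-1),\qquad\partial U=\frac{V+sY}{V\Delta},\qquad\partial Y=\frac{1-Y-sX^2/U}{V\Delta}.$$
In particular, $0\le\partial U\le\varepsilon_0$ and $0\le U\partial Y\le2\varepsilon_0$. Since $\partial[\Psi(z_0)]=(sY-U+n)/2$, we find
$$\partial^2[\Psi(z_0)]=\frac{s(\omega-2Y)}{2V\Delta}\in[0,\varepsilon_0].$$
Furthermore, $\partial J=2\partial U-1$ and
$$0\le\partial R=2J\partial U+\frac{2sVX^2}U\partial U+2sYU\partial Y\le6\varepsilon_0(V+sY).$$
Thus $|\partial(J-\sqrt R)|\le1+5\varepsilon_0$.

Let $s_0=1/(2p+a)$. The interval $[0,s_0]$ contributes $O(1)$ to $\Phi_0$. For $s\ge s_0$, the bounds $b/s\le z_0-1\le n/s$ give
$$\int_{s_0}^s\varepsilon_0(u)\frac{du}u\le\ln\frac{ns}{bs_0}.$$
The right side is integrable in $b$ near zero. Integrating the derivative bounds in $b$ proves part 3, including $b=0$ by continuity. ∎

### B. Zeros of the averaged characteristic polynomial

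For distinct $x_1,\dots,x_p\in(0,1)$, define the energy
$$H=sT-\sum_i\big[(a+1)\ln x_i+(b+1)\ln(1-x_i)\big]-2\sum_{i<j}\ln|x_i-x_j|.$$
Put $y_i=\partial H/\partial x_i$ and $\sigma_i=x_i(1-x_i)$, and let
$$W=\sum_i\frac1{z-x_i},\qquad S_k=\sum_i\frac{\sigma_i}{(z-x_i)^k},\qquad N=hW-\frac v2.$$
The function $\varphi(x)=x(1-x)/(z-x)=x+z-1-h/(z-x)$ satisfies
$$\frac{\varphi(x_i)-\varphi(x_j)}{x_i-x_j}=1-\frac h{(z-x_i)(z-x_j)}.\tag{7}$$
Summing $\varphi(x_i)$ gives $S_1=T+p(z-1)-hW$. Therefore
$$N'=S_2+\frac{n-s(2z-1)}2,\qquad N''=-s-2S_3.\tag{8}$$
Using (7) for the pair terms, we obtain
$$\begin{aligned}\sum_i\varphi(x_i)y_i&=sT+h(W^2+W')+(h'-v)W+sp(z-1)-p(n-p+1)\\&=sT-\Psi+N^2/h+S_2.\end{aligned}\tag{9}$$

**Lemma 2.** *For $s\ge0$, the polynomial $\pi(z)=\mathrm E_s\prod_i(z-x_i)$ has zeros $0<\xi_1<\dots<\xi_p<1$. With $\sigma_i$ and $y_i$ evaluated at $\xi$,*
$$\gamma\dot\xi_i=-\sigma_iy_i.\tag{10}$$
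*Moreover, $1/(1-\xi_p)\le2n^2$ and $1/\xi_1\le n^2+sp$.*

*Proof.* Let $\Pi=\prod_i(z-x_i)$ and
$$\mathcal D=h\partial_z^2+(h'-v)\partial_z+sp(z-1)-p(n-p+1).$$
By (9), $\Pi\sum_i\varphi(x_i)y_i=sT\Pi+\mathcal D\Pi$.

The function $\sigma_ie^{-sT/\gamma}f_{a,b}$ vanishes at $x_i=0,1$, and its logarithmic derivative in $x_i$ is $-y_i/\gamma$. Since $\Pi/(z-x_i)$ does not depend on $x_i$, we have $\mathrm E_s[\Pi\varphi(x_i)y_i]=0$. Hence
$$\gamma s\,\partial_s(Z_{a,b}\pi)=Z_{a,b}\,\mathcal D\pi.\tag{11}$$
Equivalently, $\gamma\dot\pi=\mathcal D\pi+s(\mathrm E_sT)\pi$. Also $\mathrm E_sT=\sum_i\xi_i$. As long as the zeros are simple and lie in $(0,1)$, applying (9) at $x=\xi$ and comparing residues gives (10).

At $s=0$, the equation $\mathcal D\pi=0$ is the Jacobi equation with parameters $a,b>-1$. The zeros are therefore simple and lie in $(0,1)$. Along (10) we have $dH/ds\le p$, and every term of $H$ is nonnegative. So the zeros cannot collide or reach an endpoint at finite $s$.

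Finally, $|Z_{a,b}\pi|$ decreases in $s$ at $z=0$ and at $z=1$. By (11), $\mathcal D\pi/\pi\le0$ at both points. This reads
$$\sum_i\frac{b+1}{1-\xi_i}\le p(n-p+1),\qquad\sum_i\frac{a+1}{\xi_i}\le p(n-p+1)+sp,$$
which gives the last assertion. ∎

**Lemma 3.** *For all $s\ge0$,*
$$Z_{a,b}Z_{a,b+2\gamma}\le2n^2Z_{a,b+\gamma}^2,\qquad Z_{a,b}Z_{a+2\gamma,b}\le(n^2+sp)Z_{a+\gamma,b}^2.$$

*Proof.* Let $\zeta_i$ be the zeros for the parameters $(a,b+g)$, where $0\le g\le\gamma$. We claim that $\zeta_i>\xi_{i-1}$ for $2\le i\le p$.

Suppose these inequalities hold weakly and that $\zeta_i=\xi_{i-1}=x$ for some $i$. Pairing each other $\zeta_j$, $j\ge2$, with $\xi_{j-1}$ gives
$$y_{i-1}(\xi)-y_i(\zeta)\ge\frac2{x-\zeta_1}+\frac2{\xi_p-x}-\frac g{1-x}>0.$$
At $s=0$ both gradients vanish by (10), so such a contact is impossible. The claim at $s=0$ follows by continuity from $g=0$. At a first contact with $s>0$, (10) would give $\dot\zeta_i>\dot\xi_{i-1}$, which is also impossible.

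Take $g=\gamma$. Since $Z_{a,b+\gamma}/Z_{a,b}=\pi(1)$,
$$\frac{Z_{a,b}Z_{a,b+2\gamma}}{Z_{a,b+\gamma}^2}=\prod_i\frac{1-\zeta_i}{1-\xi_i}\le\frac1{1-\xi_p}.$$
For the parameters $(a+\gamma,b)$, the reflected argument gives $\zeta_i<\xi_{i+1}$. The corresponding ratio is $\prod_i\zeta_i/\xi_i\le1/\xi_1$. Lemma 2 completes the proof. ∎

### C. A maximum principle

In this subsection and the next, $\sigma_i,y_i,W,S_k,N$ are evaluated at $\xi$. Assume here that $s>0$ and $b\ge b_0$, where $b_0\ge128$ is a sufficiently large absolute integer.

By (8), $N$ is concave on $[1,\infty)$ and $|N''|$ is decreasing. Also $N(1)=b/2$ and $N(z)/z\to-\infty$. Define $z_-<z_*<z_+$ in $(1,\infty)$ by
$$N(z_-)=1,\qquad N(z_*)=0,\qquad N(z_+)=-5z_+.$$
These roots are simple, so they are smooth in $s$. Put
$$\eta=z_*-1,\qquad\ell=-N'(z_*),\qquad\nu=-N''(z_*).$$
The equation $N(z_*)=0$ gives
$$s=2W(z_*)+\frac a{z_*}+\frac b\eta,\qquad\text{so}\qquad\frac bs\le\eta\le\frac ns.\tag{12}$$
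For $z\ge z_*$, expanding $N(1)$ about $z$ gives
$$2|N'(z)|(z-1)\ge b+|N''(z)|(z-1)^2.\tag{13}$$
Since $\nu\ge s\ge b/\eta$, it follows that
$$\ell\eta\ge bz_*/2,\qquad\nu\eta\le2\ell.\tag{14}$$

For $z\ge z_*-\eta/2$ we have $|N''|\le8\nu\le16\ell/\eta$. Hence $|N'|\ge\ell/2$ for $z\ge z_*-\eta/32$, and so $z_*-z_-\le2/\ell$. Concavity gives $(\ell-5)(z_+-z_*)\le5z_*$. Therefore
$$|z_\pm-z_*|\le10z_*/\ell\le20\eta/b.\tag{15}$$
In particular, $z_+-\xi_i\le2(z_--\xi_i)$.

**Lemma 4.** *For $b\ge b_0$, all $s>0$ and all $i$,*
$$\frac\gamma{z_+-\xi_i}<y_i<\frac\gamma{z_--\xi_i}.$$

*Proof.* The Hessian $\mathbf H$ of $H$ acts by
$$(\mathbf Hw)_i=\Big[\frac{a+1}{\xi_i^2}+\frac{b+1}{(1-\xi_i)^2}\Big]w_i+2\sum_{j\ne i}\frac{w_i-w_j}{(\xi_i-\xi_j)^2}.$$
By (10), $\dot y=s\mathbf 1-\gamma^{-1}\mathbf H(\sigma y)$, where products of vectors are componentwise.

Write $d=z-\xi_i$ and $\varphi_j=\varphi(\xi_j)$. From (7),
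$$\frac{\varphi_i-\varphi_j}{(\xi_i-\xi_j)^2}=\frac{1-h/d^2}{\xi_i-\xi_j}+\frac h{d^2(z-\xi_j)}.$$
Summing over $j\ne i$ and using the definition of $y_i$ gives
$$(\mathbf H\varphi)_i=s+\frac{2N+h'}{d^2}-\Big(1-\frac h{d^2}\Big)y_i-\frac{2h}{d^3}.\tag{16}$$

*Small $s$.* At $s=0$ we have $y=0$. Multiplying (16) by $z$ and letting $z\to\infty$ shows that $\mathbf H\sigma=n\mathbf 1$ there. Since $\mathbf H$ is positive definite, the equation for $\dot y$ determines the first-order term of $y$ uniquely:
$$y_i=\frac{\gamma s}{n+\gamma}+o(s).$$
As $s\to0$, (12) and (15) give $z_\pm\to\infty$, and the defining equations give $sz_-\to n$ and $sz_+\to n+10$. The lemma therefore holds for small $s$.

*No first contact.* Suppose one of the inequalities first becomes an equality at some $s>0$. At this $s$ all the $y_j$ are positive. At fixed $z>1$,
$$s\,\partial_sN=-h\Big[\frac s2+\frac1\gamma\sum_j\frac{\sigma_jy_j}{(z-\xi_j)^2}\Big]<0.\tag{17}$$
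Thus $\dot z_-<0$. At $z_+$, the upper bound on $y$ gives $|s\partial_sN|\le h|N''|$, while $|N'+5|\ge|N'|/2$. By (13), $|\dot z_+|\le4z_+$.

Let $z$ be whichever of $z_\pm$ gives the equality. Put $e_j=y_j-\gamma/(z-\xi_j)$, and let $i$ be an index with $e_i=0$. Use (16), together with $\dot\xi_i=-\sigma_i/d$ and $\sigma_i=-h+h'd-d^2$. This gives
$$d^2\dot e_i=\gamma\dot z-2N(z)+\kappa\Big(h'-\frac{2h}d\Big)+\frac{2d^2}\gamma\sum_{j\ne i}\frac{\sigma_je_j}{(\xi_i-\xi_j)^2}.$$
Since $z-1<d<z$, we have $|h'-2h/d|<1$.

If $z=z_-$, then all $e_j\le0$, so $d^2\dot e_i\le-2+1<0$. If $z=z_+$, then all $e_j\ge0$, so $d^2\dot e_i\ge-8z+10z-1>0$. Each sign contradicts a first contact. ∎

### D. The Laplace transform

**Lemma 5.** *For all integers $a,b\ge0$ and all $s\ge0$,*
$$\Phi(s)=\Phi_0(s)+O(\ln(n+s)).$$

*Proof.* First let $b\ge b_0$. Put $\varepsilon=\nu z_*/\ell$, $h_*=z_*\eta$ and $S=S_3(z_*)\le\nu/2$. By (14), $\varepsilon/\ell\le4/b$. We will show that
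$$s\,\mathrm E_sT=s\rho(s)+O(\varepsilon).\tag{18}$$

Identity (9) at $x=\xi$ reads
$$\Psi=s\,\mathrm E_sT+\frac{N^2}h-G,\qquad G(z)=\sum_i\frac{\sigma_iy_i}{z-\xi_i}-S_2(z).\tag{19}$$
Lemma 4 and (15) give $G(z_*)=\kappa S_2(z_*)+O(\varepsilon)$.

For $z=z_*+u$ with $|u|\le\eta/2$, they also give $G'=O(S)$ and $G''=O(S/\eta)$. On this interval $N''=O(\ell/\eta)$, so
$$\Big(\frac{N^2}h\Big)'=\frac{2\ell^2u}{h_*}\big(1+O(|u|/\eta)\big),\qquad\Big(\frac{N^2}h\Big)''=\frac{2\ell^2}{h_*}\big(1+O(|u|/\eta)\big).$$
For large $b_0$, the derivative $\Psi'$ therefore changes sign near $z_*$. It vanishes at a point $z_*+u$ with
$$u=O(Sh_*/\ell^2)=O(\eta\varepsilon/\ell).$$

To identify this point, note that $S\le W(z_*)/\eta$, and that $\ell^2\ge sb/4$ by (14). Thus $su=O(z_*W(z_*)/b)$. By (12), $sz_*-a\ge2z_*W(z_*)$. Hence $s(z_*+u)>a$ for large $b_0$, and Lemma 1 shows that $z_*+u=z_0$.

By (14), $\nu|u|=O(\varepsilon)$. Since $\Psi'=O(\nu)$ between $z_*$ and $z_0$, we get $\Psi(z_*)=\Psi(z_0)+O(\varepsilon)$. Differentiating (19) twice gives
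$$R=2h(z_0)\Psi''(z_0)=4\ell^2+O(\ell\varepsilon),$$
so $\sqrt R=2\ell+O(\varepsilon)$. By (8) and $s\le\nu$,
$$S_2(z_*)=\frac{s(2z_*-1)-n}2-\ell=\frac{J-\sqrt R}2+O(\varepsilon).$$
Evaluating (19) at $z_*$ and using Lemma 1 now proves (18).

It remains to integrate the error. By (17) and the lower bound in Lemma 4, $-\dot\eta\ge h_*\nu/(4\ell)$. Equivalently, $\varepsilon\le-4\dot\eta/\eta$. Hence (12) gives, for $s\ge1/n$,
$$\int_{1/n}^s\varepsilon(u)\frac{du}u\le4\ln\frac{n^2s}b.$$
For $s\le1/n$, both $\Phi$ and $\Phi_0$ are $O(1)$. This proves the lemma for $b\ge b_0$.

Now fix $p,a$ and let $b$ range over $0,\dots,b_0+1$. By Hölder's inequality, $\ln Z_{a,b}$ is convex in $b$. Its unit second differences are therefore nonnegative, and Lemma 3 bounds them by $O(\ln n)$. With Lemma 1, the unit second differences of $\Phi-\Phi_0$ are $O(\ln(n+s))$. Downward induction from $b_0+1$ and $b_0$, in a bounded number of steps, finishes the proof. ∎

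### E. Inversion

Let $a,b\ge0$ be integers and let $r=\delta^2\ge n^{-2}$. We first bound the relevant values of $s$.

The orthogonal projections onto $q$-planes lie in a Euclidean ball of radius $\sqrt n$ and real dimension at most $n^2$. By a covering argument and invariance, a Frobenius ball of radius $w$ about one such projection has measure at least $(1+2\sqrt n/w)^{-n^2}$. If its center is a plane containing $P$, this ball lies in $B(w)$. Taking $w=s^{-1/2}$ gives $\Phi(s)=O(n^2\ln(n+s))$.

By Lemma 5, the same bound holds for $\Phi_0$. Both $\Phi(s)-sr$ and $\Phi_0(s)-sr$ therefore attain their maxima at $s=O(n^5)$, and the two maxima differ by $O(\ln n)$.

Put
$$F_{a,b}=\int_{T\le r}f_{a,b}\,dx,\qquad M_{a,b}=\min_{s\ge0}e^{sr/\gamma}Z_{a,b}(s).$$
Since $\mu(B(\delta))=F_{a,b}/Z_{a,b}(0)$, Theorem 1 follows once we prove
$$n^{-C}M_{a,b}\le F_{a,b}\le M_{a,b}.\tag{20}$$
The upper bound is Markov's inequality.

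For the lower bound, first suppose $a,b\ge\kappa$. Then $f_{a,b}$ is log-concave on the ordered region $x_1<\dots<x_p$. By Prékopa's theorem, $T$ has a log-concave density under every tilt. Such a density puts mass at least $1/e$ on each side of its mean [12].

If the minimum defining $M_{a,b}$ is attained at $s=0$, then $r\ge\mathrm E_0T$, and (20) follows. Otherwise $\mathrm E_sT=r$ at the minimizer. Consider the tilted mass of $[r-1/s,r]$. If it is less than $1/(2e)$, then each side of this interval carries mass at least $1/(2e)$ within $[0,p]$. By unimodality, the density on the interval is then at least $1/(2ep)$. In either case,
$$\frac{F_{a,b}}{M_{a,b}}=\mathrm E_s\big[e^{s(T-r)/\gamma};\,T\le r\big]\ge\frac1{2e^2}\min\Big(1,\frac1{sp}\Big)\ge n^{-C}.$$

Only the real case with $a=0$ or $b=0$ remains. Suppose (20) holds for $(a,b+2)$, and let $s=O(n^5)$ be the minimizer for that pair. Cauchy–Schwarz, Markov's inequality and Lemma 3 give
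$$F_{a,b}\ge\frac{F_{a,b+2}^2}{F_{a,b+4}}\ge n^{-2C}e^{sr/2}\frac{Z_{a,b+2}(s)^2}{Z_{a,b+4}(s)}\ge\frac{n^{-2C}}{2n^2}M_{a,b}.$$
The same argument passes from $(a+2,b)$ to $(a,b)$, because $n^2+sp=O(n^6)$. Two such steps, starting from $(a+2,b+2)$, prove (20) in all cases. ∎

## Appendix B. Proof of Theorem 2

Let $\mathbf M$ be uniform in the unit Frobenius ball of $\mathbb L^{p\times m}$. Let $x_i$ be the eigenvalues of $\mathbf X=\delta^2\mathbf M\mathbf M^\dagger$. Their density on $\{x_i\ge0,\ T\le\delta^2\}$ is proportional to (2) with the powers of $1-x_i$ removed. Hence
$$\Lambda:=\frac{\mu(B(\delta))}{c_{n,p,\beta}\delta^{\beta pm}}=\mathrm E\big[\det(\mathbf I-\mathbf X)^{\beta/2-1};\,x_{\max}<1\big],\tag{21}$$
where the constant is identified by letting $\delta\to0$.

Write $\mathbf M=\mathbf G/\sqrt L$. Here $\mathbf G$ has independent standard Gaussian real coordinates, and $L$ is $\|\mathbf G\|_F^2$ plus an independent $\chi_2^2$ variable. Then $L$ is independent of $\mathbf M$.

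To prove uniformity, it suffices to consider sequences along which $p/m\to\alpha\in[0,1]$. The limit theorem for the largest Wishart eigenvalue [13] gives $\|\mathbf G\|^2\sim\beta(\sqrt p+\sqrt m)^2$ in probability. For $\alpha=0$, this follows from $\|\mathbf G\mathbf G^\dagger/(\beta m)-\mathbf I\|\to0$. Therefore
$$x_{\max}\,\delta_*^2/\delta^2\to1\quad\text{in probability}.\tag{22}$$
Both complex assertions follow from (21) and (22).

Now let $\beta=1$ and $\delta^2\le(1-\epsilon)\delta_*^2$. Expand
$$\det(\mathbf I-w\mathbf X)^{-1/2}=\sum_kg_kw^k,\qquad g_k=\frac{(p/2)_k}{k!}\,\mathrm E_{\mathbf u}(\mathbf u^\dagger\mathbf X\mathbf u)^k,$$
where $\mathbf u$ is a uniform unit vector. The squared norm of a row of $\mathbf M$ has the beta law with parameters $m/2$ and $(pm-m+2)/2$. Hence $\tau_k=\mathrm Eg_k$ is the $k$th summand in (6). By (21),
$$\Lambda=\sum_k\tau_k\pi_k,$$
where $\pi_k$ is the probability that $x_{\max}<1$ when $\mathbf G$ is reweighted by the $2k$th power of the norm of its first row.

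*Terms with $2k\le\sqrt{pm}$.* After reweighting, the first row has uniform direction and squared norm $\chi^2_{m+2k}$. It is thus a standard Gaussian row multiplied by a factor whose square is at most $1+\sqrt\alpha+o(1)$ in probability. Also $L\sim pm$.

For $\alpha>0$, a single population eigenvalue of size at most $1+\sqrt\alpha$ leaves the limit $(1+\sqrt\alpha)^2$ of the largest sample eigenvalue unchanged [14]. A further factor $1+o(1)$ in one row changes the norm by a factor $1+o(1)$, which also covers $\alpha=0$. Hence $\pi_k\to1$, uniformly over these $k$.

*Terms with $2k>\sqrt{pm}$.* We show that they contribute $o(\Lambda)$. Let $\psi(x)=x/(1-x)$ for $x\le1-\epsilon/2$, continued as a constant beyond that point. Define
$$\Omega=\Big\{x_{\max}\le1-\tfrac\epsilon2,\quad\sum_i\psi(x_i)\le(1-\tfrac\epsilon2)\sqrt{pm}\Big\}.$$
On $\Omega$, the distribution of $k$ proportional to $g_k$ has mean $\frac12\sum_i\psi(x_i)$ and variance $\frac12\sum_ix_i/(1-x_i)^2\le\sqrt{pm}/\epsilon$. By Chebyshev's inequality, the terms with $2k>\sqrt{pm}$ contribute $o(\Lambda)$ on $\Omega$.

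It remains to bound the entire contribution of $\Omega^c$ to (21). If $\delta<1/n$, this event is empty for large $n$. So assume $\delta\ge1/n$.

For $\alpha>0$, the Marchenko–Pastur law [13], with upper edge $\lambda_+=(1+\sqrt\alpha)^2$, assigns mean $\alpha^{-1/2}$ to $\lambda/(\lambda_+-\lambda)$. The median of $\sum_i\psi(x_i)$ is therefore at most $(1-\epsilon+o(1))\sqrt{pm}$. For $\alpha=0$ the same bound follows from $\sum_i\psi(x_i)\le2p/\epsilon$.

As functions of $\mathbf M$, the quantities $\sqrt{x_{\max}}$ and $\sum_i\psi(x_i)$ have Lipschitz constants at most $\delta$ and $8\delta^2/\epsilon^2$. A 1-Lipschitz function on the unit ball of $\mathbb R^{pm}$ exceeds its median by $w$ with probability at most $2e^{-pmw^2/C}$ [15]. Since $\delta^2\le pm/n$, these facts and (22) give
$$\Pr(\Omega^c)\le e^{-c_\epsilon n}$$
for large $n$, with $c_\epsilon>0$.

The density proportional to $f_{a,1}$ on $\{T\le\delta^2\}$ is that of the eigenvalues conditioned on $x_{\max}<1$, an event whose probability tends to one. Since $f_{a,0}=f_{a,-1/2}^{2/3}f_{a,1}^{1/3}$, Hölder's inequality gives
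$$\int_{\Omega^c\cap\{T\le\delta^2\}}f_{a,0}\,dx\le2e^{-c_\epsilon n/3}F_{a,-1/2}^{2/3}F_{a,1}^{1/3}.$$
By Lemma 3 with $b=-1/2$, the convex function $b\mapsto\ln Z_{a,b}(s)$ lies within $\ln(2n^2)$ of its chord on $[-1/2,7/2]$. Hence $Z_{a,-1/2}^{2/3}Z_{a,1}^{1/3}\le2n^2Z_{a,0}$ for every $s\ge0$. Markov's inequality and (20) now yield
$$F_{a,-1/2}^{2/3}F_{a,1}^{1/3}\le2n^2M_{a,0}\le n^CF_{a,0}.$$
Thus $\Omega^c$ contributes a fraction at most $2n^Ce^{-c_\epsilon n/3}$ of $\Lambda$. This proves (6). ∎

## References

[1] W. Dai, Y. Liu and B. Rider, "Quantization bounds on Grassmann manifolds of arbitrary dimensions and MIMO communications with feedback," arXiv:0705.2272.

[2] W. Dai, Y. Liu and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, 2008; arXiv:cs/0603039.

[3] R.-A. Pitaval, L. Wei, O. Tirkkonen and J. Corander, "Volume of metric balls in high-dimensional complex Grassmann manifolds," *IEEE Trans. Inf. Theory*, 2016; arXiv:1508.00256.

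[4] S. Kumar, R.-A. Pitaval and L. Wei, "Volume of metric balls in real Grassmann manifold with an application to frames," *Proc. ISITA*, 2016, pp. 762–766.

[5] P. J. Forrester and S. Kumar, "Differential recurrences for the distribution of the trace of the β-Jacobi ensemble," arXiv:2011.00787.

[6] A. Barg and D. Yu. Nogin, "Bounds on packings of spheres in the Grassmann manifold," *IEEE Trans. Inf. Theory*, 2002.

[7] W. Dai, B. Rider and Y. Liu, "Volume growth and general rate quantization on Grassmann manifolds," *Proc. IEEE Globecom*, 2007.

[8] P. Vivo, S. N. Majumdar and O. Bohigas, "Probability distributions of linear statistics in chaotic cavities and associated phase transitions," arXiv:0909.2974.

[9] G. Borot and A. Guionnet, "Asymptotic expansion of β matrix models in the one-cut regime," *Comm. Math. Phys.*, 2013.

[10] E. Basor, Y. Chen and T. Ehrhardt, "Painlevé V and time-dependent Jacobi polynomials," *J. Phys. A*, 2010.

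[11] I. Rumanov, "Classical integrability for beta-ensembles and general Fokker–Planck equations," arXiv:1306.2117.

[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, 2007.

[13] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[14] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, 2006.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
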